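\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\Hm}{H_{\mathrm{mdl}}}
\newcommand{\Hb}{H_{\mathrm{bayes}}}

\title{Ideal MDL, Bayes's Rule, and a Short Proof\\ of the Fundamental Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fundamental Inequality of Vit\'anyi and Li says that ideal MDL and
Bayes's rule give a hypothesis nearly the same score precisely when the
hypothesis is random for the prior and the data are random for the
hypothesis. We prove both directions from the definitions. The only
construction is a prefix code whose words are the leading bits of a running
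sum. It gives one inequality, and the theorem follows by substitution. The
proof covers all enumerable distributions, including the universal prior,
and its constants can be taken independent of the hypothesis. We also derive
the comparison of the hypotheses selected by the two principles, and give a
direct proof of the companion theorem on prediction.

\medskip\noindent
Keywords: MDL, Bayes's rule, prefix complexity, prefix code, randomness test.
\end{abstract}

\section{Introduction}

A hypothesis can be judged by how probable it is in the light of the data,
or by how briefly it lets us describe them. Vit\'anyi and Li \cite{VL}
determined when these two judgments agree, taking description length to be
Kolmogorov complexity. Their argument draws on several substantial theorems
about complexity and randomness. Here we show that one elementary code does
the work of all of them.

\medskip\noindent
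{\bf Hypothesis identification}
The main theorem of \cite{VL} is the Fundamental Inequality with its converse
(Theorem~3 there; we use the numbering of the arXiv version). It implies that
ideal MDL and Bayes's rule select about equally good hypotheses (Theorem~4
there). We prove both in Section~\ref{sect.mdl}. The point is that the
two-part description length is bounded in terms of {\em every} enumerable
prior and likelihood. Inserting the given ones yields the nontrivial half of
the inequality. Replacing either one by the universal distribution yields the
converse.

\medskip\noindent
{\bf Prediction}
Theorem~8 of \cite{VL} relates conditional probability to the growth of
program length along a random sequence. Section~\ref{sect.pred} proves it
separately. That section is not needed for the main theorem.

\medskip\noindent
{\bf Comparison with Related Work}
The proof in \cite{VL} quotes three results: the Coding Theorem of Levin,
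G\'acs and Chaitin \cite{Le74,Ga74,Ch75}; the domination of each recursive $P$
by the universal distribution $\m$, with factor $2^{-K(P)}$; and the
universality of the test $\log(\m/P)$. The shortest complete route we know is
to assemble these from G\'acs's notes \cite{Ga21}. One builds a universal
distribution from an effective list of all enumerable distributions, proves a
coding lemma by selecting binary subintervals of given intervals, derives the
Coding Theorem, and then identifies the universal test. The conditional
Coding Theorem is proved along these lines in \cite{Vi12}. Other accounts use
the Kraft--Chaitin allocation algorithm, which maintains a list of free
segments \cite{Sh15}.

The proof below has no list of distributions or tests, no selection of
subintervals, and no list of free segments. Code words are given by a
formula, and one subtraction shows that they are prefix-free. The three
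quoted results come out as by-products (Appendix~\ref{app.tests}).

The saving lies in the arrangement, and the ingredients are classical.
Claim~\ref{claim.code} is the known uniform, conditional form of the Coding
Theorem, which we prove in full. Listing the powers of two below each
probability is the usual first step towards it \cite{Ch75,Ga21}. The code
words are those of Gilbert and Moore \cite{GM59}, also known as the
Shannon--Fano--Elias code, and the rule for reading them is Chaitin's
\cite{Ch75}. Getting universality from a coding bound is familiar from
Chaitin's approach to prefix complexity \cite{DH10}. Applying such a bound to
a distribution multiplied by a test appears in \cite[Section~1.1.1]{Ga21}.
The argument for prediction is Levin's characterization of randomness
\cite{Le73}, written out for semimeasures.

\section{Ideal MDL}\label{sect.mdl}

Hypotheses $H$ and data samples $D$ are binary strings, logarithms are binary,
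and $K$ is prefix complexity on a reference machine $U$. A {\em distribution}
is a function $Q(x|y)\ge 0$ with $\sum_x Q(x|y)\le 1$ for each $y$. We write
$Q(x)$ if it does not depend on $y$. It is {\em enumerable} if it can be
effectively approximated from below, and $K(Q)$ is the least complexity of an
index for doing so. Appendix~\ref{app.K} has the formal definitions.

Fix a prior $P(H)$, a likelihood $\Pr(D|H)$ and a sample $D$. Put
\[
B(H) := -\log P(H)-\log\Pr(D|H), \qquad L(H) := K(H)+K(D|H).
\]
The posterior probability $\Pr(H|D)$ is proportional to $2^{-B(H)}$. Thus
Bayes's rule minimizes $B$, whereas ideal MDL minimizes $L$.

Let $\m(x|y)$ be the probability that $U$, given $y$ and fed with fair coin
flips, halts with output $x$. Let $\m(x):=\m(x|\epsilon)$, where $\epsilon$
is the empty string. Then $\m$ is an enumerable distribution. Since the flips
may spell out a shortest program,
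\begin{equation}\label{eq.m}
\m(x|y)\ \ge\ 2^{-K(x|y)} .
\end{equation}
We use nothing else about $\m$, so the reader may equally take $\m=2^{-K}$.

\begin{definition}\label{def.random}
The hypothesis $H$ is {\em $r$-random} if $\m(H)\le 2^r P(H)$. The sample $D$
is {\em $r$-random for $H$} if $\m(D|H)\le 2^r\Pr(D|H)$. We call $H$
{\em admissible} if both hold with $r=0$.
\end{definition}

The case $r=0$ is the notion of Martin-L\"of randomness used in \cite{VL}.

\subsection{The Fundamental Inequality}

\begin{theorem}[Fundamental Inequality]\label{thm.FI}
Let $P(\cdot)$ and $\Pr(\cdot|\cdot)$ be enumerable, for instance recursive,
and let $\alpha(P,H):=K(P)+K(\Pr(\cdot|H))$. There are constants $c$,
depending only on $U$, and $c'$, depending only on $U$, $P$ and $\Pr$, such
that the following hold for all $H$, $D$ and $r$.

{\rm (i)} If $H$ is $r$-random and $D$ is $r$-random for $H$, then
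\begin{equation}\label{eq.FI}
L(H)-\alpha(P,H)-c\ \le\ B(H)\ \le\ L(H)+2r .
\end{equation}
The left inequality needs no randomness assumption.

{\rm (ii)} If $B(H)\le L(H)+r$, then $H$ is $(r+c')$-random and $D$ is
$(r+c')$-random for $H$.
\end{theorem}

\begin{proof}
We first construct the code.

\begin{claim}\label{claim.code}
There is a constant $c_0$, depending only on $U$, such that for every
enumerable distribution $Q$ and all $x,y$,
\[
K(x|y)\ \le\ -\log Q(x|y)+K(Q)+c_0 .
\]
\end{claim}

\begin{proof}
Given $y$ and an index of $Q$, list without repetition all pairs
$(x_1,k_1),(x_2,k_2),\ldots$ of a string and a positive integer with
$2^{-k_i}<Q(x_i|y)/4$. Put
\[
z_i := 2\,(2^{-k_1}+\cdots+2^{-k_{i-1}})+2^{-k_i}.
\]
If $z_i<1$, let the first $k_i$ bits of its terminating binary expansion
(padded with zeros) be a code word for $x_i$.

{\em The code is prefix-free.} For $i<j$ we have
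$z_j-z_i\ge 2^{-k_i}+2^{-k_j}$. Hence $z_i$ and $z_j$ cannot share their first
$\min\{k_i,k_j\}$ bits.

{\em Every pair gets a code word.} The terms $2^{-k_i}$ belonging to one $x$
form a geometric series with sum at most $Q(x|y)/2$. Hence
$z_i<2\sum_j 2^{-k_j}\le 1$. In particular, if $Q(x|y)>0$, then $x$ has a code
word of length at most $-\log Q(x|y)+3$.

{\em One prefix machine decodes for all $Q$.} It runs $U$ on its input, with
empty condition, to obtain an index. It then generates the code words for
that index and $y$. When the bits read after the program for the index form a
generated word, it outputs the corresponding $x_i$ and halts. It reads another
bit only when they form a proper prefix of a generated word. This machine
produces $x$ from at most $K(Q)-\log Q(x|y)+3$ bits, and passing to $U$ adds a
constant.
\end{proof}

Adding two instances of the claim gives, for all enumerable distributions
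$Q(\cdot)$ and $Q'(\cdot|\cdot)$, and with $c:=2c_0$,
\begin{equation}\label{eq.master}
L(H)\ \le\ -\log Q(H)-\log Q'(D|H)+K(Q)+K(Q')+c .
\end{equation}

(i) Take $Q:=P$ and $Q'(x|y):=\Pr(x|H)$, with $H$ held fixed. Then
(\ref{eq.master}) is the left inequality. The right inequality follows from
(\ref{eq.m}) and randomness:
\[
2^{-L(H)}\ \le\ \m(H)\,\m(D|H)\ \le\ 2^{2r}P(H)\Pr(D|H).
\]

(ii) Here $B(H)$ is finite. Take $(Q,Q'):=(\m,\Pr)$ and then
$(Q,Q'):=(P,\m)$ in (\ref{eq.master}). This gives
\[
\log\frac{\m(H)}{P(H)}\ \le\ B(H)-L(H)+c', \qquad
\log\frac{\m(D|H)}{\Pr(D|H)}\ \le\ B(H)-L(H)+c',
\]
where $c'$ is the larger of the two values of $K(Q)+K(Q')+c$. Both right-hand
sides are at most $r+c'$.
\end{proof}

\begin{example}
Suppose the first three lengths listed are $3,5,4$. Then $z_1=1/8$,
$z_2=9/32$ and $z_3=3/8$, so the code words are $001$, $01001$ and $0110$.
The lengths may arrive in any order.
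\end{example}

\begin{remark}[The Additive Constants]
Part (i) with $r=0$ is the inequality of \cite{VL}, where the machine constant
$c$ is suppressed. It cannot literally be omitted for every reference machine.
Let $e\ne x_0$ be an index of the point mass at a string $x_0$. Change the
machine so that the program $0$ outputs $e$ and each old program $p$ becomes
$11p$. Use this point mass for both prior and likelihood, and take $H=D=x_0$.
Then $H$ is admissible, $B(H)=0$ and $\alpha(P,H)=2$, but $L(H)\ge 4$.

In \cite{VL} the assumption of part (ii) is equality of $B$ and $L$ up to a
constant, so its conclusion is likewise randomness up to a constant.
Theorem~\ref{thm.FI} makes the dependence explicit.
\end{remark}

\begin{remark}[Uniformity and the Universal Prior]
Taking $(Q,Q'):=(P,\Pr)$ in (\ref{eq.master}) shows that $\alpha(P,H)$ may be
replaced by $K(P)+K(\Pr)$, which does not depend on $H$. Moreover, the theorem
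applies directly to the prior $P=\m$, for which every hypothesis is
$0$-random. For this prior, $|B-L|$ is bounded on a set of pairs $(H,D)$ if
and only if there is one $r$ such that $D$ is $r$-random for $H$ throughout
the set. This is the content of Theorem~5 of \cite{VL}.
\end{remark}

\subsection{The Hypotheses Selected by MDL and by Bayes's Rule}

Since the two scores are close, a hypothesis that is optimal for one is nearly
optimal for the other.

\begin{theorem}\label{thm.select}
Let $P$ and $\Pr$ be enumerable. Let $\Hm$ minimize $L$ and let $\Hb$ minimize
$B$ over the same class of hypotheses. Suppose $\Hm$ is admissible, and put
$a:=\alpha(P,\Hb)+c$. Then
\[
2^{-a}\ \le\ \frac{\Pr(\Hm|D)}{\Pr(\Hb|D)}\ \le\ 1, \qquad
0\ \le\ L(\Hb)-L(\Hm)\ \le\ a .
\]
\end{theorem}

\begin{proof}
By minimality and (\ref{eq.FI}),
\[
B(\Hb)\ \le\ B(\Hm)\ \le\ L(\Hm)\ \le\ L(\Hb)\ \le\ B(\Hb)+a .
\]
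The ratio of the posteriors equals $2^{B(\Hb)-B(\Hm)}$.
\end{proof}

Theorem~4 of \cite{VL} is the case where the class consists of admissible
hypotheses. The difference of description lengths is printed there in the
opposite order. The order above is the intended one, because $\Hm$ minimizes
$L$.

\section{Prediction by Shortest Programs}\label{sect.pred}

A {\em semimeasure} is a function $\mu\ge0$ on binary strings with
$\mu(\epsilon)\le1$ and $\mu(x)\ge\mu(x0)+\mu(x1)$. It predicts the
continuation $y$ of $x$ with probability $\mu(y|x):=\mu(xy)/\mu(x)$.

Let $\Km(x)$ be the least number of input bits from which the reference
monotone machine prints an output beginning with $x$. Let $\M(x)$ be the
probability of such an output on fair coin flips, so that
$\M(x)\ge2^{-\Km(x)}$. As in \cite{VL}, an infinite sequence $\omega$ is
{\em $\mu$-random} if $\M(x)/\mu(x)$ is bounded on its prefixes
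$x$.\footnote{For a recursive measure $\mu$ one may start from Martin-L\"of's
definition \cite{ML66} instead. Let $V_j$ be the set of sequences with a prefix
$x$ such that $\mu(x)<2^{-j-\Km(x)}$. These sets are uniformly effectively
open. The minimal such $x$ are pairwise incomparable, so their values $\M(x)$
sum to at most $1$, and $\mu(V_j)\le2^{-j}$. A Martin-L\"of random sequence
therefore lies outside some $V_j$. This is the lower bound on $\Km$ that the
proof needs.}

\begin{theorem}\label{thm.pred}
Let $\mu$ be a recursive semimeasure and let $\omega$ be $\mu$-random. There
is a constant $d$ such that every prefix $xy$ of $\omega$ has $\mu(xy)>0$ and
\[
\bigl|-\log\mu(y|x)-\bigl(\Km(xy)-\Km(x)\bigr)\bigr|\ \le\ d .
\]
Unless $\omega$ is recursive, $\Km$ tends to infinity along its prefixes.
\end{theorem}

\begin{proof}
On prefixes of $\omega$, randomness gives $2^{-\Km(x)}\le\M(x)=O(\mu(x))$.
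So $\mu(x)>0$, and $\Km(x)+\log\mu(x)$ is bounded below. We show that it is
also bounded above. Subtracting its values at $xy$ and at $x$ then proves the
inequality.

Let $J_\epsilon:=[0,\mu(\epsilon))$. Inside each $J_w$, starting at its left
end, place adjacent half-open intervals $J_{w0}$ and $J_{w1}$ of lengths
$\mu(w0)$ and $\mu(w1)$. All endpoints are uniformly computable.

Consider the following monotone machine. Having read $p$ and printed $w$, it
sets $h:=2^{-l(p)}$ and $I_p:=[0.p,\,0.p+h)$, where $l(p)$ is the length of
$p$. For $b=0,1$ it approximates the left endpoint of $J_{wb}$ from above by a
rational $s$, and the right endpoint from below by a rational $t$, each to
within $h$. It prints $b$ if $s\le 0.p$ and $0.p+h\le t$. If neither $b$
qualifies, it reads one more bit. Then it repeats. Thus it prints $b$ only if
$I_p\subseteq J_{wb}$, and it does so whenever this inclusion holds with a
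margin of $h$ at both ends.

Feed the machine the binary expansion of the midpoint $z$ of $J_x$, choosing
the one ending in zeros if there are two. Then $z\in I_p$ throughout.
Intervals of incomparable strings are disjoint, so the output stays comparable
with $x$. If $l(p)$ reaches $\lceil-\log\mu(x)\rceil+2$, then
$h\le\mu(x)/4$. At that point $I_p$ lies with margin $h$ inside $J_x$, and
hence inside $J_w$ for every prefix $w$ of $x$. So $x$ is printed before any
further bit is read, and $\Km(x)\le-\log\mu(x)+O(1)$.

Finally, $\Km$ is nondecreasing along $\omega$. If it is bounded, then a
single finite program prints arbitrarily long prefixes of $\omega$, so
$\omega$ is recursive.
\end{proof}

\begin{remark}[The Original Statement]
Theorem~8 of \cite{VL} is written as a limit up to an additive constant. We
state it as a bounded difference because $-\log\mu(y|x)$ need not converge, as
a coin with bias $1/3$ shows. The exception for recursive $\omega$ is also
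needed, as the point mass on $000\ldots$ shows. The original proof uses
$\M(y|x)/\mu(y|x)\to1$ on every random sequence. Hutter and Muchnik
\cite{HM07} showed that this fails for some universal semimeasures, and it is
not used here. We do not assert that the most probable continuation is exactly
the most compressible one. A bounded difference does not imply this; see
\cite{Hu06} for the limitations of prediction by $\Km$.
\end{remark}

\section{Conclusion}

The agreement of ideal MDL with Bayes's rule rests on two facts. The
probability of producing an object is at least that of its shortest program,
and every enumerable distribution yields a prefix code by truncating a running
sum. The first fact gives one side of the Fundamental Inequality. The second
gives the other side and the converse.

\appendix

\section{Appendix: Machines and Complexity}\label{app.K}

A {\em prefix machine} $T$ reads its input one bit at a time from a one-way
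tape and has a condition $y$ on another tape. We write $T(p,y)=x$ if it halts
with output $x$ after reading exactly $p$. Define
$K(x|y):=\min\{l(p):U(p,y)=x\}$ and $K(x):=K(x|\epsilon)$. The reference
machine $U$ is {\em optimal}: for each $T$ there is a constant $c_T$ such that
$T(p,y)=x$ implies $K(x|y)\le l(p)+c_T$. A machine that reads $1^n0$ and then
simulates the $n$th machine is an example. A {\em monotone machine} has
one-way input and output tapes and need not halt. The reference monotone
machine is optimal in the same sense.

A function $Q$ is {\em enumerable} if the set of triples $(x,y,q)$ with $q$
rational and $q<Q(x|y)$ is recursively enumerable. An {\em index} of $Q$ is an
index $e$ of this set, and $K(Q)$ is the least value of $K(e)$ over all such
$e$. The function is {\em recursive} if it can be computed to any prescribed
precision. In \cite{VL}, $K(Q)$ refers to programs of the latter kind. A fixed
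algorithm turns such a program into an index, so our $K(Q)$ exceeds theirs by
at most a machine constant. Theorems~\ref{thm.FI} and~\ref{thm.select}
therefore hold with their $\alpha(P,H)$ as well.

\section{Appendix: Universality and Randomness Tests}\label{app.tests}

The proofs above do not use this appendix. It shows that
Definition~\ref{def.random} agrees with the definition by tests, again using
only Claim~\ref{claim.code}.

By the claim and (\ref{eq.m}), every enumerable distribution $Q$ satisfies
\begin{equation}\label{eq.dom}
2^{-K(Q)-c_0}\,Q(x|y)\ \le\ 2^{-K(x|y)}\ \le\ \m(x|y).
\end{equation}
So $\m$ is universal, with the domination factor used in \cite{VL}. The case
$Q=\m$ is the Coding Theorem, $K=-\log\m+O(1)$. Any other universal
distribution is within a constant factor of $\m$, so using it in
Definition~\ref{def.random} only shifts $r$ by a constant.

Let $R$ be a recursive distribution, such as a recursive prior or likelihood.
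A {\em sum test} for $R$ is an enumerable function $\delta$ with
$\sum_x R(x|y)2^{\delta(x|y)}\le1$ for all $y$. We allow the value $+\infty$,
and terms with $R(x|y)=0$ count as zero. The function $\log(\m/R)$ is a sum
test, because $\m$ is an enumerable distribution. For any sum test $\delta$,
taking $Q:=R\,2^{\delta}$ in (\ref{eq.dom}) gives
\[
\delta(x|y)\ \le\ \log\frac{\m(x|y)}{R(x|y)}+K(R\,2^\delta)+c_0 .
\]
Hence $\log(\m/R)$ is a universal sum test. In particular, the conclusion of
Theorem~\ref{thm.FI}(ii) bounds the value of every sum test, up to a constant
depending on the test.

\end{document}
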